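\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathcal{K}(#1\,\|\,#2)}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\MF}{\mathcal{Q}_{\mathrm{MF}}}
\newcommand{\GMF}{\mathcal{Q}_{\mathrm{GMF}}}

\title{On the Exact Kullback-Leibler Robustness of $\alpha$-Posteriors and Their Variational Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avella Medina, Montiel Olea, Rush and Velez measure the robustness of an $\alpha$-posterior by its expected Kullback-Leibler (KL) divergence from the true posterior. They find the best $\alpha$ for a Gaussian surrogate of this criterion, when the probability of misspecification is of order $1/n$, and leave the criterion itself open. We determine the asymptotic minimizer and minimum of the exact criterion, for a probability of misspecification that vanishes at any rate. The result covers $\alpha$-posteriors and their Gaussian and unrestricted mean-field approximations. The surrogate is correct for Gaussian variational families, but not in general for the other procedures. For the $\alpha$-posterior, its Wald-type quadratic form must be replaced by a likelihood ratio. For the mean-field approximation, it must be replaced by a sum of coordinatewise likelihood ratios. In Poisson regression, the power recommended by the surrogate can be arbitrarily worse than no tempering. We also treat a fixed probability of misspecification and, for $\alpha$-posteriors, singular models.
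\end{abstract}

\section{Introduction}

Raising the likelihood to a power $\alpha<1$ before applying Bayes' rule is a common precaution against misspecification \citep{GvO,HW,MD}. In computations, the resulting $\alpha$-posterior is often replaced by a variational approximation \citep{AR}. Building on \citet{Gus}, \citet{AMRV} proposed a measure of what the precaution achieves. A researcher whose model is wrong with probability $\epsilon_n$ reports a density $q_{n,\alpha}$ and incurs the expected Kullback-Leibler (KL) divergence
\begin{equation}\label{eq:r}
r_n(\alpha)\equiv\epsilon_n\,\KL{\pi_n^*}{q_{n,\alpha}}+(1-\epsilon_n)\,\KL{\pi_{n,1}}{q_{n,\alpha}} .
\end{equation}
Here $\pi_n^*$ is the posterior from a correct model and $\pi_{n,1}$ is the standard posterior from the working model.

Their main result on robustness, Theorem 3,\footnote{Theorem numbers refer to the arXiv version of April 2021.} concerns a surrogate for $r_n$ in which every density is replaced by its Gaussian Bernstein-von Mises (BvM) limit. If $n\epsilon_n\to\varepsilon\in(0,\infty)$, the minimizer of the surrogate for the $\alpha$-posterior converges to
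\begin{equation}\label{eq:sur}
\alpha_{\mathrm{sur}}\equiv\frac{p}{p+\varepsilon\,(\theta_0-\theta^*)^\top V(\theta_0-\theta^*)} ,
\end{equation}
where $p$ is the dimension, $\theta_0$ and $\theta^*$ are the true and pseudo-true parameters, and $V$ is the curvature of the log-likelihood at $\theta^*$. They give a similar formula for the Gaussian mean-field approximation. They also check that $r_n$ agrees with the surrogate in Gaussian linear regression, and they pose the general case as an open problem.

This paper solves that problem. The difficulty is that the true posterior lies far in the tail of the reported density, where a BvM theorem says nothing about the size of $\log q_{n,\alpha}$. We therefore prove an expansion of $\log q_{n,\alpha}$ that holds on the whole parameter space (Theorem \ref{thm:log}), and we obtain three results on robustness.

The first result (Theorem \ref{thm:main}) is that whenever $\epsilon_n\to0$, at any rate, the minimizer of $r_n$ is
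\[
\alpha_n^*=\frac{p}{\kappa+2n\epsilon_nD}\,(1+o_P(1))
\]
for explicit constants $\kappa\ge p$ and $D>0$. We also find the minimum up to $o_P(1)$. If $\epsilon_n$ has a positive limit, then $\alpha_n^*=O_P(1/n)$ and the minimum is $\frac p2\log n+O_P(1)$.

The second result is that $D$ depends on the procedure in a way that Gaussian limits cannot detect. Let $H(\theta)$ be the loss in log-likelihood per observation from using $\theta$ instead of $\theta^*$. For the $\alpha$-posterior, $D=H(\theta_0)$. For its mean-field approximation, $D$ is the sum of the values of $H$ obtained by moving one coordinate at a time from $\theta^*$ to $\theta_0$. For Gaussian approximations, $D$ is a quadratic form. Thus \eqref{eq:sur} is the optimal power for the full-covariance Gaussian approximation, but in general not for the $\alpha$-posterior.

The third result (Theorem \ref{thm:weak}) shows that little regularity is needed for the $\alpha$-posterior itself. When $n\epsilon_n\to\varepsilon$, the exact optimum $p/(p+2\varepsilon D)$ requires no more of the working model than the BvM theorem of \citet{AMRV} does. When $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, asymptotic normality can be dropped, and the learning coefficient of the model takes the place of $p/2$.

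\subsection{Related Work}

The closest work is \citet{AMRV}, whose journal version also evaluates the criterion at the Gaussian limits. Their BvM theorem extends that of \citet{KvdV}. It has since been strengthened to convergence of moments and to vanishing, data-dependent powers by \citet{Ray23,Ray26}. BvM theorems for variational approximations were proved by \citet{WB1,WB2}, with quantitative versions in \citet{HY} and \citet{Sheng}. Normal approximations in KL divergence appear in \citet{Clarke} and \citet{HY}. These results describe a distribution near its center, and they do not determine the first term of \eqref{eq:r}.

That an exact posterior decays exponentially away from $\theta^*$ goes back to \citet{Berk}. For mean-field approximations, \citet{HY} prove sub-Gaussian upper bounds on tail probabilities. The criterion \eqref{eq:r} calls for two-sided bounds on the density with the exact exponent, which to our knowledge have not been available.

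Other criteria for choosing $\alpha$ include information matching \citep{HW}, prediction \citep{GvO,McL}, and the divergence between the Gaussian limit and a normal law with sandwich covariance \citep{Oni}. Powers of the form $a/(a+n)$ arise from a different argument in \citet{MD}. Our treatment of singular models draws on \citet{Wat09,Wat13}, who showed that the learning coefficient governs the mean log-likelihood under a tempered posterior.

\subsection{Organization}

Section \ref{sec:frame} sets out the framework, and Section \ref{sec:log} gives the expansion of the log-density. The results on robustness are in Section \ref{sec:rob}. Section \ref{sec:ex} applies them to Poisson regression, and Section \ref{sec:concl} discusses their limits. Appendix \ref{app:main} proves the theorems, Appendix \ref{app:ex} supports the example, and Appendix \ref{app:lem} contains the lemmas.

\section{Notation and General Framework}\label{sec:frame}

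\subsection{Notation and Definitions}

For a density $q$ we write $\E_qg=\int gq$, $\KL{q}{q'}=\E_q\log(q/q')$, and $h(q)=-\E_q\log q$. The Euclidean norm is $\|\cdot\|$, and $a\wedge b=\min(a,b)$. Limits of random quantities, and the symbols $o_P$ and $O_P$, refer to probability under the true law of the sample $X^n$. We use outer probability where measurability is in doubt. The abbreviation w.h.p.\ means ``with probability tending to one''.

\subsection{Statistical Model}

The working model $\{f_n(\cdot\,|\,\theta):\theta\in\Theta\subseteq\R^p\}$ need not contain the true law. Let $\pi(\cdot)$ be a proper prior density and $\hth_n$ a maximum likelihood estimator, and define
\[
H_n(\theta)\equiv\frac1n\log\frac{\sup_{\theta'}f_n(X^n\,|\,\theta')}{f_n(X^n\,|\,\theta)}\ge0 .
\]

\begin{assumption}\label{as:1}
$\Theta=\R^p$. There are a point $\theta^*$, a positive definite matrix $V$, a continuous function $H$ and a constant $c>0$ such that:
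\begin{enumerate}
\item[(i)] w.h.p., $H_n$ is continuous, $\hth_n$ exists, and $H_n(\theta)\ge c\,(\|\theta-\hth_n\|^2\wedge1)$ for all $\theta$;
\item[(ii)] $\hth_n\to\theta^*$, and $H_n\to H$ uniformly on compact sets;
\item[(iii)] for every $\eta>0$ there is $\delta>0$ such that, w.h.p.,
\[
|H_n(\hth_n+u)-\tfrac12u^\top Vu|\le\eta\|u\|^2\quad\text{for all }\|u\|\le\delta .
\]
\end{enumerate}
\end{assumption}

Neither independence of the data nor concavity of the log-likelihood is required. Part (iii) holds if the Hessian of $H_n$ converges uniformly near $\theta^*$ to a continuous limit that equals $V$ at $\theta^*$. Since \eqref{eq:r} depends on tails, we also need a growth condition.

\begin{assumption}\label{as:2}
The prior density is continuous and positive. There are a constant $C$ and a weight $w(\theta)=(1+\|\theta\|)^b$ or $w(\theta)=e^{b\|\theta\|}$, with $b>0$, such that w.h.p., for all $\theta$,
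\[
H_n(\theta)+|\log\pi(\theta)|\le Cw(\theta),\qquad \pi(\theta)\le\frac{C}{w(\theta)(1+\|\theta\|)^{p+3}} .
\]
\end{assumption}

With a Gaussian prior, for example, the log-likelihood may grow exponentially in absolute value.

\subsection{$\alpha$-posteriors and their Variational Approximations}

For $\alpha>0$, the $\alpha$-posterior is
\[
\pi_{n,\alpha}(\theta)\equiv\frac{e^{-\alpha nH_n(\theta)}\pi(\theta)}{Z_n(\alpha n)},\qquad Z_n(t)\equiv\int e^{-tH_n(\theta)}\pi(\theta)\,d\theta .
\]
Split $\theta=(\theta_1,\dots,\theta_J)$ into blocks of sizes $p_1,\dots,p_J$. Let $P_j$ be the $p\times p$ matrix projecting onto block $j$, and let $\tV\equiv\sum_jP_jVP_j$ be the block-diagonal part of $V$. We consider two variational families. The family $\MF$ consists of all densities under which the blocks are independent, and $\GMF$ consists of the Gaussian members of $\MF$. For $\mathcal Q$ equal to either one, the reported density is
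\[
q_{n,\alpha}\in\underset{q\in\mathcal Q}{\arg\min}\ \KL{q}{\pi_{n,\alpha}} .
\]
The choice $\mathcal Q=\MF$ with $J=1$ gives the $\alpha$-posterior itself. The choice $\mathcal Q=\GMF$ with $J=p$ gives the approximation studied by \citet{AMRV}. By Lemma \ref{lem:bounds}, w.h.p.\ minimizers exist and have continuous versions, which we use throughout. Our results hold for every choice of minimizers.

\section{Log-Density Expansion for $\alpha$-posteriors and their Variational Approximations}\label{sec:log}

Define
\[
\tH_n(\theta)\equiv
\begin{cases}
\sum_{j=1}^JH_n\big(\hth_n+P_j(\theta-\hth_n)\big)&\text{if }\mathcal Q=\MF,\\[4pt]
\frac12(\theta-\hth_n)^\top\tV(\theta-\hth_n)&\text{if }\mathcal Q=\GMF,
\end{cases}
\qquad \omega_n(\theta)\equiv\|\theta-\hth_n\|^2w(\theta).
\]

\begin{theorem}\label{thm:log}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and define $R_{n,\alpha}$ by
\[
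-\log q_{n,\alpha}(\theta)=-\frac12\log\det\Big(\frac{\alpha n\tV}{2\pi}\Big)+\alpha n\tH_n(\theta)+R_{n,\alpha}(\theta).
\]
Then, for every sequence of constants $T_n\to\infty$,
\[
\sup_{\alpha\ge T_n/n}\ \sup_{\theta\in\R^p}\ \frac{|R_{n,\alpha}(\theta)|}{1+\alpha n\,\omega_n(\theta)}\to0 .
\]
\end{theorem}

At distances of order $(\alpha n)^{-1/2}$ from $\hth_n$, the remainder is negligible and both forms of $\tH_n$ reduce to the same quadratic. This recovers the familiar Gaussian limit. At a fixed distance from $\hth_n$, the theorem gives the exact exponential rate at which the density decays, and there the two families differ.

The form of $\tH_n$ for $\MF$ has a simple explanation. The logarithm of the $j$th factor is, up to a constant, the log-posterior averaged over the other blocks. Those blocks stay near $\hth_n$ wherever the $j$th factor is evaluated. Each factor therefore sees the likelihood only along one coordinate subspace through $\hth_n$. The proof is in Appendix \ref{app:log}.

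\section{Misspecification Robustness Analysis}\label{sec:rob}

As in \citet{AMRV}, let $\pi_n^*$ be the marginal posterior density of $\theta$ in a correctly specified model with parameters $(\theta,\gamma)$. We use only the following properties of it.

\begin{assumption}\label{as:3}
There is $\theta_0\ne\theta^*$ such that, for every $\delta>0$,
\[
\E_{\pi_n^*}\big[(1+\|\theta\|^2)\,w(\theta)\,\mathbf 1\{\|\theta-\theta_0\|>\delta\}\big]\to0 .
\]
In addition, $h(\pi_n^*)=-\frac p2\log n+O_P(1)$.
\end{assumption}

Lemma \ref{lem:true} derives these properties from Assumptions \ref{as:1} and \ref{as:2} for the correct model. Let $\epsilon_n\in[0,1]$ be deterministic. We call a possibly random sequence $\alpha_n^*>0$ \emph{optimal} if
\[
r_n(\alpha_n^*)\le\inf_{\alpha>0}r_n(\alpha)+o_P(1).
\]
Exact minimizers are optimal whenever they exist. Set $\kappa\equiv\tr(\tV V^{-1})$ and
\begin{equation}\label{eq:D}
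D\equiv
\begin{cases}
\sum_{j=1}^JH\big(\theta^*+P_j(\theta_0-\theta^*)\big)&\text{if }\mathcal Q=\MF,\\[4pt]
\frac12(\theta_0-\theta^*)^\top\tV(\theta_0-\theta^*)&\text{if }\mathcal Q=\GMF .
\end{cases}
\end{equation}
Assumption \ref{as:1} implies $D>0$. Also $\kappa\ge p$, because $\tr(V\tV^{-1})=p$ and $\tr(\tV V^{-1})\,\tr(V\tV^{-1})\ge p^2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $\alpha_n^*$ be optimal, and put $A_n\equiv\kappa+2n\epsilon_nD$.
\begin{enumerate}
\item[(a)] If $\epsilon_n\to0$, then
\begin{equation}\label{eq:opt}
\alpha_n^*=\frac p{A_n}(1+o_P(1)),\qquad
\inf_{\alpha>0}r_n(\alpha)=\frac p2\log\frac{A_n}p-\frac12\log\frac{\det\tV}{\det V}+o_P(1).
\end{equation}
Moreover, for any possibly random $\alpha_n$ with $n\alpha_n\to\infty$, and with $s_n\equiv\alpha_nA_n/p$,
\begin{equation}\label{eq:regret}
r_n(\alpha_n)-\inf_{\alpha>0}r_n(\alpha)=\frac p2(s_n-1-\log s_n)+o_P(1+s_n).
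\end{equation}
\item[(b)] If $\epsilon_n\to\bar\epsilon>0$, then $n\alpha_n^*=O_P(1)$ and $\inf_{\alpha>0}r_n(\alpha)=\frac p2\log n+O_P(1)$. For the $\alpha$-posterior,
\[
n\alpha_n^*\to\tau\equiv\underset{t\ge0}{\arg\min}\ \big\{t\,\bar\epsilon\,H(\theta_0)+\log\E_\pi e^{-tH}\big\},
\]
and $\tau>0$ if and only if $\bar\epsilon H(\theta_0)<\E_\pi H$.
\end{enumerate}
\end{theorem}

To compare this with \citet{AMRV}, let $n\epsilon_n\to\varepsilon\in(0,\infty)$. For $\GMF$ with $J=p$, the limits in \eqref{eq:opt} are the ones they obtained for the surrogate. Their variational formula is therefore valid for the exact criterion. For the $\alpha$-posterior, however,
\begin{equation}\label{eq:LR}
\alpha_n^*\to\frac{p}{p+2\varepsilon H(\theta_0)} .
\end{equation}
This equals \eqref{eq:sur} if and only if $H(\theta_0)=\frac12(\theta_0-\theta^*)^\top V(\theta_0-\theta^*)$, as happens in Gaussian linear regression. Note that $2nH_n(\theta_0)$ is the likelihood ratio statistic for the hypothesis $\theta=\theta_0$ in the working model, whereas the quadratic form corresponds to the Wald statistic. Like the criterion itself, \eqref{eq:LR} is invariant under reparametrization, and \eqref{eq:sur} is not.

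Their qualitative conclusion holds for every procedure considered here: the limiting optimal power is below one. The gain is larger when misspecification is more likely. If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then \eqref{eq:regret} gives $r_n(1)=n\epsilon_nD(1+o_P(1))$, while the minimum is $\frac p2\log(n\epsilon_n)+O_P(1)$. In part (b), the effective sample size $n\alpha_n^*$ stays bounded, and when $\tau=0$ the best $\alpha$-posterior reverts to the prior.

For the $\alpha$-posterior, $r_n$ is convex in $\alpha$. This lets us replace Assumptions \ref{as:1}--\ref{as:3} by conditions that allow nonsmooth likelihoods, heavy-tailed priors and singular models.

\begin{theorem}\label{thm:weak}
Let $q_{n,\alpha}=\pi_{n,\alpha}$ and let $\alpha_n^*$ be optimal. In place of Assumptions \ref{as:1}--\ref{as:3}, suppose that $\E_{\pi_n^*}H_n\to D$ for some $D\in(0,\infty)$ and that $\KL{\pi_n^*}{\pi}=O_P(\log n)$.
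\begin{enumerate}
\item[(a)] Suppose that $\theta^*$ is interior to $\Theta$, that $\pi$ is continuous and positive near $\theta^*$, and that $\Delta_n\equiv\sqrt n(\hth_n-\theta^*)=O_P(1)$. Suppose that for a positive definite $V$, uniformly for $u$ in compact sets,
\[
\log\frac{f_n(X^n\,|\,\theta^*+u/\sqrt n)}{f_n(X^n\,|\,\theta^*)}=u^\top V\Delta_n-\tfrac12u^\top Vu+o_P(1).
\]
Suppose finally that $\pi_{n,\alpha}(\sqrt n\|\theta-\theta^*\|>N_n)\to0$ for every $\alpha>0$ and every $N_n\to\infty$. If $n\epsilon_n\to\varepsilon\in(0,\infty)$, then
\[
\alpha_n^*\to\frac p{p+2\varepsilon D},\qquad\inf_{\alpha>0}r_n(\alpha)\to\frac p2\log\Big(1+\frac{2\varepsilon D}p\Big).
\]
\item[(b)] Suppose there is a measurable $H:\Theta\to[0,\infty)$ such that the prior probability $v(s)\equiv\pi(H\le s)$ is regularly varying at $0$ with index $\lambda>0$. Suppose also that for every $\eta\in(0,1)$ there are $\delta,c>0$ and $0\le\beta_n=O_P(1)$ such that, w.h.p.,
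\[
|H_n-H|\le\eta H+\beta_n/n\ \text{ on }\{H\le\delta\},\qquad H_n\ge c\ \text{ on }\{H>\delta\}.
\]
If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then
\[
\alpha_n^*=\frac{\lambda}{n\epsilon_nD}(1+o_P(1)),\qquad\inf_{\alpha>0}r_n(\alpha)=(\lambda+o_P(1))\log(n\epsilon_n).
\]
\end{enumerate}
\end{theorem}

The conditions on the working model in part (a) are those of Theorem 1 in \citet{AMRV}, imposed for each $\alpha$. Some condition on $\E_{\pi_n^*}H_n$ is unavoidable, since $r_n\equiv\infty$ when this expectation is infinite and $\epsilon_n>0$.

The index $\lambda$ in part (b) equals $p/2$ in regular models. In analytic singular models it is the learning coefficient, or real log canonical threshold, of \citet{Wat09}. As an example, fit $\mathcal N(\theta_1\theta_2,1)$, with a uniform prior on $[-1,1]^2$, to i.i.d.\ data with mean zero and finite variance. Then $H=(\theta_1\theta_2)^2/2$ and $|H_n-H|\le\eta H+\bar X_n^2/\eta$ everywhere, where $\bar X_n$ is the sample mean. Since $\pi(|\theta_1\theta_2|\le u)=u(1-\log u)$ for $u\le1$, we get $\lambda=1/2$, although $p/2=1$.

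\section{Illustrative Example}\label{sec:ex}

In linear regression the log-likelihood is quadratic, so the distinctions in \eqref{eq:D} disappear. They are visible in Poisson regression with an omitted variable.

\subsection{True and misspecified model}

Let $B_i$ be Bernoulli$(1/2)$ and, independently, let $e^{S_i}$ be uniform on $\{1/2,3/2\}$. Fix $a\ne0$, and set $W_i=(1,B_i)^\top$ and $Z_i=S_i-a(1+B_i)$. The observations $(Y_i,W_i,Z_i)$ are i.i.d.\ with
\[
Y_i\,|\,W_i,Z_i\sim\mathrm{Poisson}\big(\exp(\theta_0^\top W_i+\gamma_0Z_i)\big),\qquad\theta_0=(a,a)^\top,\quad\gamma_0=1 .
\]
The working model is the Poisson regression of $Y_i$ on $W_i$ alone. Both models have Gaussian priors. Appendix \ref{app:ex} shows that Assumptions \ref{as:1}--\ref{as:3} hold with $\theta^*=0$ and
\[
H(\theta)=\tfrac12\chi(\theta_1)+\tfrac12\chi(\theta_1+\theta_2),\qquad\chi(u)\equiv e^u-1-u,\qquad
V=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}.
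\]

\subsection{Expected KL and Optimal $\alpha$}

For $n\epsilon_n\to1$, Theorem \ref{thm:main} gives the following limits.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\hline
&&&\multicolumn{2}{c}{$a=2$}&$a\to\infty$\\
Reported density&$\kappa$&$D$&$\alpha_n^*$&$\inf r_n$&$\inf r_n$\\
\hline
$\alpha$-posterior&2&$\frac12\chi(a)+\frac12\chi(2a)$&0.036&3.33&$\sim2a$\\
Mean-field&4&$\frac32\chi(a)$&0.117&1.80&$\sim a$\\
Gaussian, full covariance&2&$\frac54a^2$&0.167&1.79&$\sim2\log a$\\
Gaussian mean-field&4&$\frac34a^2$&0.200&1.26&$\sim2\log a$\\
\hline
\end{tabular}
\end{center}
The first and third rows have the same Gaussian limit, as do the second and fourth. The surrogate would therefore predict logarithmic growth in $a$ in every row. In the first two rows the growth is linear.

Following the surrogate can be costly. If $n\epsilon_n\to\varepsilon$, the criterion for the $\alpha$-posterior converges to $\varepsilon D\alpha+\alpha-1-\log\alpha$, and $\alpha_{\mathrm{sur}}=1/(1+5\varepsilon a^2/4)$. With $\varepsilon=1$ and $a\to\infty$, its value at $\alpha_{\mathrm{sur}}$ grows like $2e^{2a}/(5a^2)$, against $2a$ at the optimum. With $\varepsilon=|a|^{-3/2}$ and $a\to-\infty$, we have $D\sim3|a|/2$, so $\varepsilon D\to0$ while $\alpha_{\mathrm{sur}}\to0$. The value at $\alpha_{\mathrm{sur}}$ then diverges, although the value for the untempered posterior tends to zero.

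\section{Concluding Remarks and Discussion}\label{sec:concl}

The expected KL divergence from the true posterior is governed by the tail of the reported density at $\theta_0$. Computing that tail gives the optimal power for the exact criterion. It confirms that tempering improves robustness, and it shows that procedures with the same Gaussian limit can require very different amounts of tempering.

The results have several limits. The dimension is fixed, and variational approximations are taken to be global minimizers. For those approximations we impose global conditions that a result about the surrogate does not need. We do not treat them in singular models, and when $\epsilon_n$ has a positive limit we only bound the order of their optimal power. Finally, $D$ depends on $\theta_0$. Like \eqref{eq:sur}, our formulas therefore require a judgment about the size of the misspecification. For the $\alpha$-posterior, that judgment reduces to one number that does not depend on the parametrization: the log-likelihood lost per observation at the true parameter.

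\appendix

\section{Proofs of Main Results}\label{app:main}

We first fix the conventions used whenever Assumptions \ref{as:1} and \ref{as:2} are in force. By a diagonal argument, there are events $E_n$, with probability tending to one, that have the following property. Along every sequence of samples taken from $E_n$, both assumptions hold with ordinary limits and with ``w.h.p.'' replaced by ``for all large $n$''. A quantity that tends to zero along every such sequence tends to zero uniformly on $E_n$, and hence in probability. We therefore prove Theorem \ref{thm:log} and Lemmas \ref{lem:bounds}--\ref{lem:true} along one such deterministic sequence, for large $n$.

Write $t=\alpha n$ and $U=-\log\pi$, and note that $U$ is bounded below. Constants $C$ may change from line to line but do not depend on $n$, $t$ or $\theta$. For vectors of any dimension, define $w$ by the formula in Assumption \ref{as:2}, and put
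\[
m(u)\equiv c\,(\|u\|^2\wedge1),\qquad\bar w(u)\equiv w(u)(1+\|u\|)^{p+3}.
\]
Then $w\ge1$ and $w(u+u')\le w(u)w(u')$. Assumption \ref{as:1}(iii) near $\hth_n$ and Assumption \ref{as:2} elsewhere give
\begin{equation}\label{eq:upper}
H_n\le C\omega_n,\qquad\tH_n\le C\omega_n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:log}}\label{app:log}

It suffices to consider an arbitrary sequence $t=t_n\to\infty$ and to show that the supremum over $\theta$ tends to zero. Write $q=q_{n,t/n}$.

Suppose first that $\mathcal Q=\GMF$. Under $q$, the vector $x=\sqrt t(\theta-\hth_n)$ is $\mathcal N(\mu_n,\Sigma_n)$, and Lemma \ref{lem:local}(i) gives $\mu_n\to0$ and $\Sigma_n\to\tV^{-1}$. Hence, uniformly in $x$,
\[
R_{n,\alpha}=\tfrac12\log\det(\Sigma_n\tV)+\tfrac12(x-\mu_n)^\top\Sigma_n^{-1}(x-\mu_n)-\tfrac12x^\top\tV x=o(1+\|x\|^2).
\]
Since $\|x\|^2\le t\omega_n(\theta)$, this proves the Gaussian case.

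Now let $\mathcal Q=\MF$. Write $(y,\theta_{-j})$ for the vector $\theta$ with its $j$th block replaced by $y$. By Lemma \ref{lem:bounds}(iii), the factors of $q$ are $q_j=e^{-\psi_j}/z_j$, where
\[
\psi_j(y)=\E_q\big[(tH_n+U)(y,\theta_{-j})\big].
\]
Put $G_j(y)\equiv H_n(y,\hth_{n,-j})$, so that $\tH_n(\theta)=\sum_jG_j(\theta_j)$, and put $b_j\equiv(p-p_j)/2+U(\theta^*)$.

\medskip\noindent\textbf{Step 1.} We show that
\begin{equation}\label{eq:psi}
\sup_{y\in\R^{p_j}}\frac{|\psi_j(y)-tG_j(y)-b_j|}{1+t\|y-\hth_{n,j}\|^2w(y)}\to0 .
\end{equation}
Take any sequence $y=y_n$, and let $\vartheta=(y,\theta_{-j})$ with $\theta\sim q$. After passing to a subsequence, one of three cases occurs.

\emph{Case 1: $y\to\theta_j^*$.} Let $\xi=\sqrt t(\vartheta-\hth_n)$. Its $j$th block $\xi_j$ is not random. Fix $\eta>0$, and take $\delta$ from Assumption \ref{as:1}(iii). On the event $\|\theta-\hth_n\|\le\delta/2$ we have $\|\vartheta-\hth_n\|\le\delta$ for large $n$, and so
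\[
|tH_n(\vartheta)-\tfrac12\xi^\top V\xi|\le\eta\|\xi\|^2 .
\]
Both $tH_n(\vartheta)$ and $\|\xi\|^2$ are at most $Ct(1+\|\theta\|^2)w(\theta)$. By \eqref{eq:far}, their expectations over the complementary event tend to zero.

By Lemma \ref{lem:local}, the independent blocks $\xi_k$, $k\ne j$, have means tending to $0$ and covariances tending to $V_{kk}^{-1}$, where $V_{kk}$ is the $k$th diagonal block of $V$. Therefore
\[
\E_q[\xi^\top V\xi]=\xi_j^\top V_{jj}\xi_j+(p-p_j)+o(1+\|\xi_j\|),\qquad\E_q\|\xi\|^2\le\|\xi_j\|^2+C .
\]
Assumption \ref{as:1}(iii) also gives $tG_j(y)=\frac12\xi_j^\top V_{jj}\xi_j+o(\|\xi_j\|^2)$. Continuity of $U$ and \eqref{eq:far} give $\E_qU(\vartheta)\to U(\theta^*)$. As $\eta$ is arbitrary, the numerator in \eqref{eq:psi} is $o(1+\|\xi_j\|^2)$. The denominator is at least $1+\|\xi_j\|^2$.

\emph{Case 2: $y\to y'\ne\theta_j^*$.} By Assumption \ref{as:1}(ii), continuity of $H$ and \eqref{eq:far}, both $\E_qH_n(\vartheta)$ and $G_j(y)$ converge to $H(y',\theta_{-j}^*)$. Also $\E_qU(\vartheta)=O(1)$. The numerator is thus $o(t)$, while the denominator is at least a positive multiple of $t$.

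\emph{Case 3: $\|y\|\to\infty$.} We have $w(\vartheta)\le w(y)w(\theta)$ and $\E_qw\le C$. By Assumption \ref{as:2}, the numerator is at most $Ctw(y)$. The ratio is then at most $C\|y-\hth_{n,j}\|^{-2}$, which tends to zero. This proves \eqref{eq:psi}.

\medskip\noindent\textbf{Step 2.} We identify $z_j$. A change of variables gives
\[
t^{p_j/2}e^{b_j}z_j=\int\exp\{b_j-\psi_j(\hth_{n,j}+x/\sqrt t)\}\,dx .
\]
By \eqref{eq:psi}, the integrand converges pointwise to $\exp(-x^\top V_{jj}x/2)$. By \eqref{eq:psilow}, it is at most $Ce^{-c\|x\|^2}$ for $\|x\|\le\sqrt t$, and its integral over the remaining region is at most $Ct^{p_j/2}e^{-ct}$. Dominated convergence yields
\[
b_j+\log z_j=-\tfrac12\log\det(tV_{jj}/2\pi)+o(1).
\]
Insert this and \eqref{eq:psi} in $-\log q(\theta)=\sum_j(\psi_j(\theta_j)+\log z_j)$. Since $\|\theta_j-\hth_{n,j}\|^2w(\theta_j)\le\omega_n(\theta)$, the theorem follows. \qed

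\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1: moments.} Apply Lemma \ref{lem:local} with a single block and $t=n$, in which case $q=\pi_{n,1}$. Under $\pi_{n,1}$, the law of $x=\sqrt n(\theta-\hth_n)$ tends to $\mathcal N(0,V^{-1})$, and $n\omega_n$ is uniformly integrable. Moreover, $n\tH_n(\hth_n+x/\sqrt n)\to\frac12x^\top\tV x$ uniformly on compact sets, and likewise for $H_n$ with $V$. Using \eqref{eq:upper}, we obtain
\[
n\E_{\pi_{n,1}}\tH_n\to\frac\kappa2,\qquad n\E_{\pi_{n,1}}H_n\to\frac p2,\qquad n\E_{\pi_{n,1}}\omega_n=O_P(1).
\]
Integrating Theorem \ref{thm:log} for $\pi_{n,1}$ then gives
\begin{equation}\label{eq:ent}
h(\pi_{n,1})=-\tfrac12\log\det(nV/2\pi)+\tfrac p2+o_P(1).
\end{equation}
The function $\tH_n$ converges uniformly on compact sets to a continuous function whose value at $\theta_0$ is $D$. Assumption \ref{as:3} and \eqref{eq:upper} therefore give $\E_{\pi_n^*}\tH_n\to D$ and $\E_{\pi_n^*}\omega_n=O_P(1)$.

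Let $M_n\equiv\epsilon_n\pi_n^*+(1-\epsilon_n)\pi_{n,1}$ and $a_n\equiv A_n/(2n)=\kappa/(2n)+\epsilon_nD$. For any sequence $\epsilon_n$, we have shown that
\begin{equation}\label{eq:mom}
\E_{M_n}\tH_n=a_n(1+o_P(1)),\qquad\E_{M_n}\omega_n=O_P(a_n).
\end{equation}

\medskip\noindent\textbf{Step 2: cross-entropy.} Define $\mathcal C_n(t)\equiv-\E_{M_n}\log q_{n,t/n}$. Then
\[
r_n(\alpha)=\mathcal C_n(\alpha n)-\epsilon_nh(\pi_n^*)-(1-\epsilon_n)h(\pi_{n,1}).
\]
By \eqref{eq:ent} and Assumption \ref{as:3},
\begin{equation}\label{eq:rC}
r_n(\alpha)=\mathcal C_n(\alpha n)+\tfrac12\log\det(nV/2\pi)-\tfrac p2+O_P(\epsilon_n)+o_P(1),
\end{equation}
with error terms that do not depend on $\alpha$. For any $T_n\to\infty$, Theorem \ref{thm:log} and \eqref{eq:mom} provide $\eta_n=o_P(1)$ such that
\begin{equation}\label{eq:large}
\big|\mathcal C_n(t)+\tfrac12\log\det(t\tV/2\pi)-ta_n\big|\le\eta_n(1+ta_n)\quad\text{for all }t\ge T_n .
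\end{equation}
Lemma \ref{lem:bounds}(iv) gives, w.h.p.,
\begin{equation}\label{eq:small}
\mathcal C_n(t)\ge-\tfrac p2\log(1+t)-C\quad\text{for all }t>0 .
\end{equation}

\medskip\noindent\textbf{Step 3: part (a).} Put $s=\alpha A_n/p$, so that $ta_n=ps/2$. Combining \eqref{eq:rC} and \eqref{eq:large}, we find that uniformly in $\alpha\ge T_n/n$,
\begin{equation}\label{eq:curve}
r_n(\alpha)=\frac p2\log\frac{A_n}p-\frac12\log\frac{\det\tV}{\det V}+\frac p2(s-1-\log s)+o_P(1)(1+s).
\end{equation}
Since $a_n\to0$, we may take $T_n=a_n^{-1/2}$. The value $s=1$ corresponds to $t=p/(2a_n)$, which eventually exceeds $T_n$. At that value, $\mathcal C_n(t)=\frac p2\log a_n+O_P(1)$. For $t<T_n$, \eqref{eq:small} gives $\mathcal C_n(t)\ge\frac p4\log a_n-C$, which is larger by an amount tending to infinity. So w.h.p.\ $\alpha_n^*\ge T_n/n$, and the infimum may be restricted to this range.

The function $(s-1-\log s)/(1+s)$ vanishes at $s=1$ and is bounded away from zero outside every neighborhood of $1$. Hence \eqref{eq:curve} implies both statements in \eqref{eq:opt}. If $n\alpha_n\to\infty$ in probability, there are constants $T_n\to\infty$ with $n\alpha_n\ge T_n$ w.h.p. Applying \eqref{eq:curve} with this sequence gives \eqref{eq:regret}.

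\medskip\noindent\textbf{Step 4: part (b).} Now $a_n\to\bar\epsilon D>0$. Let $T_n\to\infty$ be arbitrary. By \eqref{eq:large}, $\inf_{t\ge T_n}\mathcal C_n(t)\ge\bar\epsilon DT_n/2$ w.h.p. The same bound, applied with $\sqrt{T_n}$, gives $\mathcal C_n(\sqrt{T_n})=O_P(\sqrt{T_n})$. Thus $n\alpha_n^*<T_n$ and $\inf_t\mathcal C_n(t)<T_n$ w.h.p. Because $T_n$ is arbitrary, both quantities are bounded above in probability. Evaluating \eqref{eq:small} at $t=n\alpha_n^*$ bounds the infimum from below. So $\inf_t\mathcal C_n(t)=O_P(1)$, and \eqref{eq:rC} gives the stated minimum.

For the $\alpha$-posterior,
\[
\mathcal C_n(t)-\E_{M_n}U=t\,\E_{M_n}H_n+\log Z_n(t).
\]
This is convex in $t$. By \eqref{eq:mom} and bounded convergence, it converges pointwise to $G(t)=t\bar\epsilon H(\theta_0)+\log\E_\pi e^{-tH}$. The function $G$ is continuous on $[0,\infty)$, and it is strictly convex because $H$ is not constant. Since $H$ is continuous, $H(\theta^*)=0$ and $\pi>0$, we have $t^{-1}\log\E_\pi e^{-tH}\to0$, so $G(t)\to\infty$ as $t\to\infty$. The minimizer $\tau$ therefore exists and is unique. It is positive exactly when $G'(0+)=\bar\epsilon H(\theta_0)-\E_\pi H$ is negative. Lemma \ref{lem:convex} gives $n\alpha_n^*\to\tau$. \qed

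\subsection{Proof of Theorem \ref{thm:weak}}

Let $D_n\equiv\E_{\pi_n^*}H_n$, $e_n\equiv n\E_{\pi_{n,1}}H_n$ and $\Lambda_n(\alpha)\equiv\log\{Z_n(\alpha n)/Z_n(n)\}$. The function $\Lambda_n$ is convex and differentiable, with $\Lambda_n(1)=0$ and $\Lambda_n'(1)=-e_n$. For every density $q$,
\[
\KL{q}{\pi_{n,\alpha}}=\KL{q}{\pi}+\alpha n\E_qH_n+\log Z_n(\alpha n).
\]
In particular, $\KL{\pi_{n,1}}{\pi}=-e_n-\log Z_n(n)$. Substituting in \eqref{eq:r} gives the identity
\begin{equation}\label{eq:id}
r_n(\alpha)=\epsilon_n\big[\KL{\pi_n^*}{\pi}+\log Z_n(n)\big]+\alpha n\epsilon_nD_n+(\alpha-1)(1-\epsilon_n)e_n+\Lambda_n(\alpha).
\end{equation}

\medskip\noindent\textbf{Part (a).} Choose $N_n\to\infty$ so slowly that $N_n=o(\sqrt n)$ and the expansion of the likelihood holds uniformly on $\|u\|\le N_n$. Subtracting the expansion at $u$ from the expansion at $\Delta_n$ gives, uniformly on this ball,
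\[
nH_n(\theta^*+u/\sqrt n)=\tfrac12(u-\Delta_n)^\top V(u-\Delta_n)+o_P(1).
\]
By the concentration hypothesis, the ball accounts for a fraction $1-o_P(1)$ of the integral $Z_n(\alpha n)$. Hence, for each $\alpha>0$,
\[
Z_n(\alpha n)=\pi(\theta^*)\det(\alpha nV/2\pi)^{-1/2}(1+o_P(1)).
\]
It follows that $\Lambda_n(\alpha)\to-\frac p2\log\alpha$, and Lemma \ref{lem:convex} gives $e_n\to p/2$. The first term of \eqref{eq:id} is $O_P(n^{-1}\log n)$. Therefore
\[
r_n(\alpha)\to\alpha\varepsilon D+\tfrac p2(\alpha-1-\log\alpha)\quad\text{for each }\alpha>0 .
\]
The limit has minimizer $p/(p+2\varepsilon D)$ and minimum $\frac p2\log(1+2\varepsilon D/p)$. Since $r_n$ is convex, Lemma \ref{lem:convex} completes the proof.

\medskip\noindent\textbf{Part (b).} Let $Z(t)\equiv\E_\pi e^{-tH}$. Karamata's theorem states that $Z(t)\sim\Gamma(1+\lambda)\,v(1/t)$ as $t\to\infty$ \citep[Section 1.7]{BGT}. So $Z$ is regularly varying with index $-\lambda$. For each $\eta\in(0,1)$, the hypotheses give, w.h.p.\ and for all $t>0$,
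\[
e^{-t\beta_n/n}\big\{Z((1+\eta)t)-e^{-\delta t}\big\}\le Z_n(t)\le e^{t\beta_n/n}Z((1-\eta)t)+e^{-ct}.
\]
The terms $e^{-\delta t}$ and $e^{-ct}$ are $o(Z(t))$. We draw two conclusions. First, since $\eta$ is arbitrary, $Z_n(t_n)/Z(t_n)\to1$ whenever $t_n\to\infty$ and $t_n=o(n)$. Second, both $\log Z_n(n)$ and $\log Z_n(n/2)$ equal $\log Z(n)+O_P(1)$. By convexity, the second conclusion implies $0\le e_n\le2\Lambda_n(1/2)=O_P(1)$.

Put $\alpha=s/(n\epsilon_n)$ in \eqref{eq:id}. Since $\log Z(n)=O(\log n)$,
\[
r_n(\alpha)=G_n(s)+\log\frac{Z(1/\epsilon_n)}{Z(n)}+O_P(1+\epsilon_n\log n),
\]
where the error does not depend on $s$, and
\[
G_n(s)\equiv sD_n+\frac{s(1-\epsilon_n)e_n}{n\epsilon_n}+\log\frac{Z_n(s/\epsilon_n)}{Z(1/\epsilon_n)}\ \to\ sD-\lambda\log s .
\]
Lemma \ref{lem:convex} gives $n\epsilon_n\alpha_n^*\to\lambda/D$ and $\inf G_n=O_P(1)$.

Potter's bounds \citep[Theorem 1.5.6]{BGT} imply that $\log\{Z(t)/Z(t')\}\sim\lambda\log(t'/t)$ when $t\to\infty$ and $t'/t\to\infty$. We apply this with $t=1/\epsilon_n$ and $t'=n$. It remains to note that $\epsilon_n\log n=o(\log(n\epsilon_n))$. Indeed, $\epsilon_n\log n\le n^{-1/2}\log n$ when $\epsilon_n\le n^{-1/2}$, and $\log n\le2\log(n\epsilon_n)$ otherwise. \qed

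\section{Technical work for the illustrative example}\label{app:ex}

Consider a Poisson regression with a Gaussian prior and i.i.d.\ data. Suppose that $\|W_i\|\le b$, that $\E[W_iW_i^\top]$ is nonsingular, and that $\E[Y_i|W_i]=e^{W_i^\top\theta^*}$. Up to a constant, the negative average log-likelihood is the convex function
\[
L_n(\theta)=\frac1n\sum_{i=1}^n\big(e^{W_i^\top\theta}-Y_iW_i^\top\theta\big).
\]
By the uniform law of large numbers, $L_n$ and its first two derivatives converge, uniformly on compact sets, to $L=\E L_n$ and its derivatives. The Hessian of $L$ is positive definite everywhere, and $\nabla L(\theta^*)=0$. Hence $\hth_n$ exists w.h.p.\ and converges to $\theta^*$. Assumption \ref{as:1}(ii) holds with
\[
H(\theta)=L(\theta)-L(\theta^*)=\E\big[e^{W_i^\top\theta^*}\chi(W_i^\top(\theta-\theta^*))\big],
\]
and Taylor's theorem gives part (iii) with $V=\E[e^{W_i^\top\theta^*}W_iW_i^\top]$.

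For some $c>0$, w.h.p.\ $\nabla^2L_n\succeq2cI$ on the ball of radius $2$ around $\theta^*$. This gives part (i) for $\|\theta-\hth_n\|\le1$. It extends to all $\theta$ because $H_n$ is nondecreasing along rays from $\hth_n$. Finally, $H_n(\theta)\le e^{b\|\theta\|}+b\|\theta\|\bar Y_n+|L_n(\hth_n)|$, so Assumption \ref{as:2} holds with $w(\theta)=e^{b\|\theta\|}$.

In Section \ref{sec:ex} we have $\theta_0^\top W_i+Z_i=S_i$, so $\E[Y_i|W_i]=\E e^{S_i}=1$. The argument above thus applies to the working model with $\theta^*=0$, and it gives the stated $H$ and $V$. It also applies to the correct model, whose regressors $(1,B_i,Z_i)$ are bounded and linearly independent. Taking the same $b$ for both models, Lemma \ref{lem:true} gives Assumption \ref{as:3}.

\section{Technical Lemmas}\label{app:lem}

Lemmas \ref{lem:bounds}--\ref{lem:true} use the conventions of Appendix \ref{app:main}. If $\varphi\ge0$ is bounded and integrable on $\R^k$, splitting the integral at $\|y-z\|=1$ shows that
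\begin{equation}\label{eq:int}
\sup_{z\in\R^k}\int e^{-tm(y-z)}\varphi(y)\,dy\le C_\varphi(1+t)^{-k/2}\quad\text{for all }t\ge0 .
\end{equation}
The density $q_{n,t/n}$ minimizes, over $\mathcal Q$,
\[
F_t(q)\equiv t\E_qH_n+\KL{q}{\pi}=\KL{q}{\pi_{n,t/n}}-\log Z_n(t).
\]
The equation for $q_j$ in the next lemma is the usual mean-field fixed-point equation \citep{BKM}. What we need is the pointwise bound that accompanies it.

\begin{lemma}\label{lem:bounds}
Under Assumptions \ref{as:1} and \ref{as:2}, for all large $n$ and all $t>0$, $F_t$ has a minimizer over $\mathcal Q$. Every minimizer $q$ has the following properties.
\begin{enumerate}
\item[(i)] $F_t(q)\le\frac p2\log(1+t)+C$.
\item[(ii)] $\E_q[tH_n(\theta)+\log(1+\|\theta\|)]\le C$.
\item[(iii)] If $\mathcal Q=\MF$, then $q_j=e^{-\psi_j}/z_j$, where $\psi_j(y)\equiv\E_q[(tH_n+U)(y,\theta_{-j})]$ is continuous and $z_j\equiv\int e^{-\psi_j}$. Moreover,
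\begin{equation}\label{eq:env}
q_j(y)\le C(1+t)^{p_j/2}\,e^{-tm(y-\hth_{n,j})}/\bar w(y).
\end{equation}
\item[(iv)] $\sup_\theta q(\theta)\le C(1+t)^{p/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density $g$ of $\mathcal N(\hth_n,(1+t)^{-1}I)$ belongs to both families. By \eqref{eq:upper} and Assumption \ref{as:2}, $t\E_gH_n+\E_gU\le C$. Also $-h(g)\le\frac p2\log(1+t)$. So $F_t(g)$ satisfies the stated bound.

KL divergence is weakly lower semicontinuous and has weakly compact sublevel sets in its first argument. A weak limit of product laws is a product law, and a weak limit of Gaussian laws is Gaussian. A limit with finite divergence has a density. Hence the infimum is attained.

(ii) We use the Gibbs inequality $\E_q\varphi\le\KL{q}{\pi}+\log\E_\pi e^\varphi$. Taking $\varphi=\log(1+\|\theta\|)$ shows that this function is $q$-integrable. Taking $\varphi=\log(1+\|\theta\|)-tH_n/2$ gives
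\[
\E_q\big[\tfrac t2H_n+\log(1+\|\theta\|)\big]\le F_t(q)+\log\int e^{-tH_n/2}(1+\|\theta\|)\pi(\theta)\,d\theta .
\]
By (i) and \eqref{eq:int}, the right side is at most $C$.

(iii) Compare $q_k$ with the density proportional to $e^{-tm(y-\hth_{n,k})}(1+\|y\|)^{-p-1}$. Nonnegativity of the divergence gives
\[
h(q_k)\le\E_q\big[tm(\theta_k-\hth_{n,k})+(p+1)\log(1+\|\theta_k\|)\big]+\log\int\frac{e^{-tm(y-\hth_{n,k})}}{(1+\|y\|)^{p+1}}\,dy .
\]
Since $m(\theta_k-\hth_{n,k})\le H_n(\theta)$, (ii) and \eqref{eq:int} imply
\begin{equation}\label{eq:hk}
h(q_k)\le-\tfrac{p_k}2\log(1+t)+C .
\end{equation}
All terms of $F_t(q)=t\E_qH_n+\E_qU-\sum_kh(q_k)$ are thus bounded below, and so all are finite.

Assumptions \ref{as:1}(i) and \ref{as:2} give
\begin{equation}\label{eq:psilow}
\psi_j(y)\ge tm(y-\hth_{n,j})+\log\bar w(y)-C .
\end{equation}
Together with $\E_{q_j}\psi_j<\infty$, this shows that $0<z_j<\infty$. Let $\bar q_j=e^{-\psi_j}/z_j$. This density has finite entropy and integrates $\psi_j$, because
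\[
|\psi_j|e^{-\psi_j}\le Ce^{-\psi_j(p+1)/(p+3)}\le C(1+\|y\|)^{-p-1}.
\]
By Fubini's theorem,
\[
F_t(q)=\KL{q_j}{\bar q_j}-\log z_j-\sum_{k\ne j}h(q_k).
\]
Replacing $q_j$ by $\bar q_j$ removes the first term and leaves the others unchanged. Optimality therefore forces $q_j=\bar q_j$ almost everywhere. Then (i) and \eqref{eq:hk} give
\[
-\log z_j=F_t(q)+\sum_{k\ne j}h(q_k)\le\tfrac{p_j}2\log(1+t)+C .
\]
With \eqref{eq:psilow}, this proves \eqref{eq:env}. In particular $\E_qw<\infty$, so $\psi_j$ is finite and continuous by dominated convergence.

(iv) For $\MF$ this follows from \eqref{eq:env}. For a Gaussian density,
\[
\log\sup q=\tfrac p2-h(q)=\tfrac p2+\KL{q}{\pi}-\E_qU\le F_t(q)+C,
\]
and (i) applies.
\end{proof}

Part (i) of the next lemma is a variational BvM theorem of a known type. We prove it under our assumptions, following the $\Gamma$-convergence approach of \citet{LSW} and \citet{WB1}.

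\begin{lemma}\label{lem:local}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $t=t_n\to\infty$, and let $q=q_{n,t/n}$.
\begin{enumerate}
\item[(i)] The law of $x=\sqrt t(\theta-\hth_n)$ under $q$ converges weakly to $\mathcal N(0,\tV^{-1})$.
\item[(ii)] If $\mathcal Q=\MF$, then $\E_q[(1+\|\theta\|^2)w(\theta)]\le C$ and, for every $\delta>0$,
\begin{equation}\label{eq:far}
t\,\E_q\big[(1+\|\theta\|^2)w(\theta)\mathbf 1\{\|\theta-\hth_n\|>\delta\}\big]\to0 .
\end{equation}
Furthermore, $t\omega_n(\theta)$ is uniformly integrable under $q$, and the first two moments of $x$ converge to those of $\mathcal N(0,\tV^{-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $x\mapsto(e^{-tH_n}\pi)(\hth_n+x/\sqrt t)$ converges pointwise to $e^{-x^\top Vx/2}\pi(\theta^*)$. It is at most $Ce^{-c\|x\|^2}$ for $\|x\|\le\sqrt t$, and its integral over the remaining region is at most $t^{p/2}e^{-ct}$. So it converges in $L^1$. It follows that the law of $x$ under $\pi_{n,t/n}$ tends to $\mathcal N(0,V^{-1})$, and that
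\[
\log Z_n(t)=-U(\theta^*)-\tfrac12\log\det(tV/2\pi)+o(1).
\]
Let $g$ be the density of $\mathcal N(\hth_n,(t\tV)^{-1})$, which belongs to both families. By \eqref{eq:upper}, Assumption \ref{as:2} and dominated convergence, $t\E_gH_n\to\frac12\tr(V\tV^{-1})=p/2$ and $\E_gU\to U(\theta^*)$. Since $h(g)=\frac p2-\frac12\log\det(t\tV/2\pi)$,
\[
\KL{q}{\pi_{n,t/n}}\le F_t(g)+\log Z_n(t)\to k_0\equiv\frac12\log\frac{\det\tV}{\det V}.
\]
Lemma \ref{lem:bounds}(ii) gives $\E_q[\|x\|^2\wedge t]\le C$, so the laws of $x$ under $q$ are tight. Any limit point $\nu$ has independent blocks. Joint lower semicontinuity of the divergence gives $\KL{\nu}{\mathcal N(0,V^{-1})}\le k_0$, so $\nu$ has finite second moments.

Let $\mu$ be the mean of $\nu$. Independence of the blocks implies
\[
\E_\nu[x^\top Vx]=\E_\nu[(x-\mu)^\top\tV(x-\mu)]+\mu^\top V\mu,
\]
and hence
\[
\KL{\nu}{\mathcal N(0,V^{-1})}=k_0+\KL{\nu}{\mathcal N(\mu,\tV^{-1})}+\tfrac12\mu^\top V\mu .
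\]
The last two terms must vanish, so $\nu=\mathcal N(0,\tV^{-1})$.

(ii) Put $\varphi(y)=(1+\|y\|^2)w(y)$. By \eqref{eq:env} and \eqref{eq:int}, for each block $j$ and each $\delta'>0$,
\[
\E_{q_j}\varphi\le C,\qquad\E_{q_j}\big[\varphi(y)\mathbf 1\{\|y-\hth_{n,j}\|>\delta'\}\big]\le C(1+t)^{p_j/2}e^{-ct(\delta'^2\wedge1)}.
\]
We have $\varphi(\theta)\le\prod_j\varphi(\theta_j)$. Also, $\|\theta-\hth_n\|>\delta$ forces some block to be at distance more than $\delta/\sqrt J$. Independence and a union bound now give the first two claims.

On $\|\theta-\hth_n\|\le1$, the density of $x$ is at most $Ce^{-c\|x\|^2}$ by \eqref{eq:env}, and $t\omega_n\le C\|x\|^2$. On the complement, the expectation of $t\omega_n$ tends to zero by \eqref{eq:far}. This proves uniform integrability. The moments converge because $\|x\|^2\le t\omega_n$.
\end{proof}

\begin{lemma}\label{lem:true}
Suppose that the correct model and its prior satisfy Assumptions \ref{as:1} and \ref{as:2} in the parameter $(\theta,\gamma)\in\R^{p+d}$, with limit point $(\theta_0,\gamma_0)$ and with the same formula for $w$ as the working model. If $\theta_0\ne\theta^*$, then Assumption \ref{as:3} holds.
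\end{lemma}

\begin{proof}
Apply Lemmas \ref{lem:bounds} and \ref{lem:local} to the joint posterior, with a single block and $t=n$. The first condition follows from \eqref{eq:far}. Integrating \eqref{eq:env} over $\gamma$ and using \eqref{eq:int} gives $\sup\pi_n^*\le Cn^{p/2}$, so $h(\pi_n^*)\ge-\frac p2\log n-C$. The covariance matrix of $\pi_n^*$ is $O(1/n)$ by Lemma \ref{lem:local}(ii). Since Gaussian laws maximize entropy for a given covariance, $h(\pi_n^*)\le-\frac p2\log n+C$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $G_n$ be random convex functions on $(0,\infty)$ that converge pointwise in probability to a finite, deterministic, strictly convex function $G$. If $G_n$ and $G$ are differentiable, then $G_n'(s)\to G'(s)$ for each $s$. Let $G_n(s_n)\le\inf G_n+o_P(1)$. If $G$ has a minimizer $s_0$, then $s_n\to s_0$ and $\inf G_n\to G(s_0)$. If $G$ is increasing, then $s_n\to0$.
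\end{lemma}

\begin{proof}
The derivative lies between left and right difference quotients, which converge. This gives the first claim.

For small $\delta>0$, the differences $G_n(s_0\pm\delta)-G_n(s_0)$ converge to positive constants. By convexity, w.h.p.\ $G_n-G_n(s_0)$ is at least the smaller of these differences outside $(s_0-\delta,s_0+\delta)$. So $s_n\to s_0$. Pointwise convergence in probability of convex functions is uniform on compact subsets of an open domain \citep{Pol}, which gives the limit of the infimum. If $G$ is increasing, the same argument applied to $G_n(\delta)-G_n(\delta/2)$ shows that $s_n<\delta$ w.h.p.
\end{proof}

\end{document}
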